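# A Short Reliability Proof for a Residual-Based Stopping Criterion in High-Order Quadrilateral Finite Element Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, de Sturler, and Warburton proposed to stop the conjugate gradient algorithm once the linear system residual is small relative to its element and edge parts. We give a short proof of their reliability theorem in its original setting: the two-dimensional Poisson problem with unit coefficient, quasi-uniform affine quadrilateral meshes of size $h$, and Gauss–Legendre–Lobatto nodal bases of degree $N$. The triangle inequality removes the edge part, and one explicit test function controls the element part. No a posteriori error estimator is needed, and no eigenvalue bound is quoted. The proof replaces the factor $N^{2+\varepsilon}/h$ by $N^2/h$ and gives a smaller data term. We also show that the companion efficiency theorem fails as stated.

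**Key words.** stopping criteria, spectral elements, reliability, bubble functions

**MSC codes.** 65N30, 65N15, 65F10

## 1. Introduction

An iterate of a linear solver for a finite element system carries both a discretization error and an algebraic error. Further iterations reduce only the second, so they stop being useful when the first dominates. A stopping criterion tries to recognize this moment from computable quantities. A reliability theorem bounds the algebraic error of every accepted iterate in terms of its total error.

For the conjugate gradient algorithm, estimates of the algebraic error go back to Hestenes and Stiefel [8]. They were used in finite element stopping criteria in [1, 2]. Guo, de Sturler, and Warburton [7] avoid such estimates. They split the linear system residual as $\mathbf r=\mathbf R+\mathbf F$, where $\mathbf R$ comes from the elements and $\mathbf F$ from the edges, and they stop when $\|\mathbf r\|\le\tau(\|\mathbf R\|+\|\mathbf F\|)$. Their main theorem [7, Theorem 3.2] is a reliability bound for the planar Poisson problem with unit coefficient, on quasi-uniform affine quadrilateral meshes with Gauss–Legendre–Lobatto (GLL) nodes.

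The proof in [7], the only one we know of, has four ingredients. The indicator $\|\mathbf R\|+\|\mathbf F\|$ is compared with the $hp$ residual estimator. A perturbation lemma adapted from [2] transfers the estimator from the iterate to the Galerkin solution. A theorem of Melenk and Wohlmuth [10], which rests on weighted inverse estimates and extensions from edges, bounds the estimator by the error. Finally, eigenvalue bounds are quoted for the stiffness, mass, and edge mass matrices.

Our proof bypasses the estimator by two observations. Firstly, the criterion itself implies $\|\mathbf r\|\le 2\tau(1-\tau)^{-1}\|\mathbf R\|$, so edge residuals never have to be estimated. Secondly, the boundary values of a polynomial of degree $N$ can be removed with the Legendre polynomials of degrees $N+1$ and $N+2$, without changing its moments up to degree $N$. This gives a test function that bounds $\|\mathbf R\|$ by the total error and the data oscillation after one integration by parts. The one eigenvalue bound that remains necessary is proved by counting nodes. Beyond scaling and the Poincaré and one-dimensional Sobolev inequalities, we quote only classical facts about Legendre polynomials and GLL quadrature on an interval.

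Testing a residual with element bubbles is Verfürth's technique [12]. Bubbles with prescribed moments are familiar from Fortin operators and smoothers [6, 4], and related degree-explicit inverse estimates in negative norms appear in [5]. The eigenvalue bound is also known; see [9] and [7, Lemma A.1]. None of these results is used below.

Section 2 fixes the setting and lists the one-dimensional facts. Section 3 proves reliability and gives a counterexample to the efficiency statement [7, Theorem 3.3]. Section 4 concludes, and Appendix A proves the two supporting lemmas.

We write $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ for the $L^2(D)$ inner product and norm, and omit $D$ when $D=\Omega$. Bold vectors carry the Euclidean norm. The constant $C$ may change from line to line, and depends only on $\Omega$, $\Gamma_D$, and the mesh constants in (2.1). The notation $X\simeq Y$ means $C^{-1}Y\le X\le CY$.

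## 2. Formulation

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal domain. Its boundary consists of a Neumann part $\Gamma_N$ and a Dirichlet part $\Gamma_D$. The latter has positive length, as is required for the positive definite stiffness matrix of [7]. Given $f\in L^2(\Omega)$ and $g\in L^2(\Gamma_N)$, let $u\in H^1_{0,\Gamma_D}(\Omega)=\{v\in H^1(\Omega):v|_{\Gamma_D}=0\}$ solve
$$
(\nabla u,\nabla v)=l(v):=(f,v)+(g,v)_{\Gamma_N}\qquad\forall v\in H^1_{0,\Gamma_D}(\Omega).
$$

Let $I=(-1,1)$ and $\widehat K=I^2$. The mesh $\mathcal T_h$ is conforming and resolves $\Gamma_D$, and each element is the image $K=G_K(\widehat K)$ of an affine map. Let $h_K$ be the diameter of $K$, let $\rho_K$ be the diameter of its largest inscribed ball, and put $h=\max_Kh_K$. Quasi-uniformity means
$$
h\le\sigma_1h_K,\qquad h_K\le\sigma_2\rho_K\qquad\forall K\in\mathcal T_h. \tag{2.1}
$$

For $N\ge1$, let $\mathbb P_N$ denote the univariate polynomials of degree at most $N$. Set $\mathbb Q_N=\mathbb P_N\otimes\mathbb P_N$ and $\mathbb Q_N(K)=\{q\circ G_K^{-1}:q\in\mathbb Q_N\}$. Since $G_K$ is affine, $\mathbb Q_N(K)$ is closed under differentiation. The finite element space is
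$$
\mathcal V_{h,N}=\{v\in H^1_{0,\Gamma_D}(\Omega):v|_K\in\mathbb Q_N(K)\ \ \forall K\in\mathcal T_h\},
$$
and $u_h\in\mathcal V_{h,N}$ solves $(\nabla u_h,\nabla v)=l(v)$ for all $v\in\mathcal V_{h,N}$.

Let $L_k$ be the Legendre polynomials, normalized by $L_k(1)=1$. The GLL nodes $-1=\xi_0<\dots<\xi_N=1$ are the zeros of $(1-x^2)L_N'(x)$. We use the Lagrange basis $\{\phi_n\}$ of $\mathcal V_{h,N}$ for the nodes $G_K(\xi_i,\xi_j)$, and write $\mathbf v$ for the coefficient vector of $v\in\mathcal V_{h,N}$.

Put $\hat v_K=v\circ G_K$. By (2.1), affine scaling gives
$$
\|v\|_K\simeq h\|\hat v_K\|_{\widehat K},\qquad \|\nabla v\|_K\simeq\|\nabla\hat v_K\|_{\widehat K}\qquad\forall v\in H^1(K). \tag{2.2}
$$
Each node lies in a bounded number of elements, so
$$
\|\mathbf v\|^2\simeq\sum_K\sum_{i,j=0}^N\hat v_K(\xi_i,\xi_j)^2\qquad\forall v\in\mathcal V_{h,N}. \tag{2.3}
$$

### 2.1. Classical facts in one dimension

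The GLL quadrature weights $\omega_0,\dots,\omega_N$ satisfy [3, section 5.3]
$$
\|p\|_I^2\le\sum_{j=0}^N\omega_j\,p(\xi_j)^2\le3\|p\|_I^2\qquad\forall p\in\mathbb P_N. \tag{2.4}
$$
Their size is, with absolute constants,
$$
\omega_j\simeq\frac{d_j}{N^2},\qquad d_j:=1+\min(j,N-j),\qquad 0\le j\le N. \tag{2.5}
$$
At the endpoints, this follows from $\omega_0=\omega_N=2/(N(N+1))$. At the interior nodes, the numbers $(1-\xi_j^2)\omega_j$ are the Gauss weights for $(1-x^2)\,dx$. There (2.5) follows from symmetry and the standard estimates $1-\xi_j^2\simeq j^2/N^2$ and $(1-\xi_j^2)\omega_j\simeq j^3/N^4$ for $1\le j\le N/2$ [11, sections 8.9 and 15.3].

We also use the $L^2$ Markov inequality
$$
\|p'\|_I\le(n+1)^2\|p\|_I\qquad\forall p\in\mathbb P_n. \tag{2.6}
$$
To see it, expand $p$ in Legendre polynomials and apply the Cauchy–Schwarz inequality, using $\|L_k\|_I^2=(k+\tfrac12)^{-1}$ and $\|L_k'\|_I^2=k(k+1)$.

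## 3. The stopping criterion derived from the residual

For $w_h\in\mathcal V_{h,N}$, define the vectors $\mathbf r=\mathbf r(w_h)$, $\mathbf R$, and $\mathbf F$ by
$$
\mathbf r_n=l(\phi_n)-(\nabla w_h,\nabla\phi_n),\qquad
\mathbf R_n=\sum_K(f+\Delta w_h,\phi_n)_K,\qquad
\mathbf F=\mathbf r-\mathbf R.
$$
Integration by parts shows that $\mathbf F_n$ collects the jumps of the normal derivative of $w_h$ and the Neumann residual, tested against $\phi_n$. These are the vectors of [7], up to overall signs that do not affect their norms. The criterion is
$$
\|\mathbf r\|\le\tau\,\eta_{\rm RF}(w_h),\qquad \eta_{\rm RF}(w_h):=\|\mathbf R\|+\|\mathbf F\|. \tag{3.1}
$$

### 3.1. Reliability of the criterion

We work under the hypotheses of [7].

**Assumption 3.1.** As in section 2, the problem is two-dimensional with unit diffusion coefficient, the mesh consists of affine quadrilaterals satisfying (2.1), and the basis is the GLL nodal basis.

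**Theorem 3.2.** *Suppose that Assumption 3.1 holds and $0<\tau<1$. Let $f_h$ be any function with $f_h|_K\in\mathbb Q_N(K)$ for all $K$. Then every $w_h\in\mathcal V_{h,N}$ that satisfies (3.1) obeys*
$$
\|\nabla(u_h-w_h)\|\le C\,\frac{\tau}{1-\tau}\left(\frac{N^2}{h}\|\nabla(u-w_h)\|+\|f-f_h\|\right), \tag{3.2}
$$
*where $C$ depends only on $\Omega$, $\Gamma_D$, $\sigma_1$, and $\sigma_2$.*

*Proof.* Since $\|\mathbf F\|\le\|\mathbf r\|+\|\mathbf R\|$, the criterion gives $(1-\tau)\|\mathbf r\|\le2\tau\|\mathbf R\|$. For $z=u_h-w_h$, Lemma A.1 gives $\|\nabla z\|^2=\mathbf r^T\mathbf z\le C(N/h)\|\mathbf r\|\,\|\nabla z\|$. Hence
$$
\|\nabla(u_h-w_h)\|\le C\,\frac{\tau}{1-\tau}\,\frac Nh\,\|\mathbf R\|. \tag{3.3}
$$

Take $v=\sum_n\mathbf R_n\phi_n$. Lemma A.2 provides a piecewise polynomial $b$ that vanishes on all element edges and for which $v-b$ is orthogonal to $\mathbb Q_N(K)$ on each $K$. Since $(f_h+\Delta w_h)|_K\in\mathbb Q_N(K)$,
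$$
\begin{aligned}
\|\mathbf R\|^2=\sum_K(f+\Delta w_h,v)_K
&=\sum_K(f+\Delta w_h,b)_K+(f-f_h,v-b)\\
&=(\nabla(u-w_h),\nabla b)+(f-f_h,v-b).
\end{aligned}
$$
The last step uses $(f,b)=(\nabla u,\nabla b)$ and integration by parts on each element. The bounds of Lemma A.2, with $\mathbf v=\mathbf R$, now yield
$$
\|\mathbf R\|\le C\Big(N\|\nabla(u-w_h)\|+\frac hN\|f-f_h\|\Big).
$$
Inserting this into (3.3) proves (3.2). ∎

The reliability theorem of [7] follows at once.

**Corollary 3.3** ([7, Theorem 3.2]). *Suppose that Assumption 3.1 holds, $\varepsilon>0$, and $0<\tau<1/2$. Let $f_{h,K}$ be the $L^2(K)$ projection of $f$ onto the polynomials of degree $N-1$. If $w_h\in\mathcal V_{h,N}$ satisfies (3.1), then*
$$
\|\nabla(u_h-w_h)\|\le C\tau\,\frac{N^{2+\varepsilon}}{h}\Big(\|\nabla(u-w_h)\|+\sum_K\frac{h_K}{N^{3/2-3\varepsilon}}\|f_{h,K}-f\|_K\Big),
$$
*with $C$ independent of $N$, $h$, and $\varepsilon$.*

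*Proof.* We have $f_{h,K}\in\mathbb Q_N(K)$, whether degree means total degree or degree in each reference variable. Apply (3.2) with $f_h|_K=f_{h,K}$, and use $(1-\tau)^{-1}\le2$ and
$$
\|f-f_h\|\le\sum_K\|f-f_{h,K}\|_K\le\sigma_1\frac{N^2}{h}\sum_K\frac{h_K}{N^2}\|f-f_{h,K}\|_K.
$$
The claim follows because $N\ge1$. ∎

### 3.2. A counterexample to the efficiency statement

The converse [7, Theorem 3.3] asserts that, for $0<\nu<1$, the condition $\|\nabla(u_h-w_h)\|\le\nu\|\nabla(u-w_h)\|$ implies
$$
\|\mathbf r(w_h)\|\le C\frac{\nu}{\sqrt{1-\nu^2}}\Big(N^{3/2}\eta_{\rm RF}(u_h)+\sum_K\frac{h_K}{\sqrt N}\|f_{h,K}-f\|_K\Big). \tag{3.4}
$$
This statement plays no role in reliability, and it does not hold without further hypotheses.

**Proposition 3.4.** *Let $\Omega=(0,1)^2$ and $\Gamma_D=\partial\Omega$. Divide $\Omega$ into $m\times m$ equal squares, $m\ge2$, and let $f=\pm1$ in a checkerboard pattern. For every $N\ge1$, we have $\eta_{\rm RF}(u_h)=0$ and $u\ne u_h$. Consequently, the asserted implication fails for every $\nu\in(0,1)$ and every $C$.*

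*Proof.* Let $K_0=(0,1/m)^2$, and let $z$ be the Galerkin solution of $-\Delta z=f$ in $\mathbb Q_N(K_0)\cap H_0^1(K_0)$. (For $N=1$ this means $z=0$.) Extend $z$ to $\Omega$ by odd reflections across the mesh lines. Then $z\in\mathcal V_{h,N}$ and its normal derivative has no jumps, so $\mathbf F=0$ at $z$.

If node $n$ is interior to an element, the local Galerkin equation gives $\mathbf R_n=0$. Otherwise the node lies on an interior mesh line. On the support of $\phi_n$, the function $\phi_n$ is even about that line and $f+\Delta z$ is odd, so again $\mathbf R_n=0$. Thus $\mathbf r(z)=0$, which gives $z=u_h$ and $\eta_{\rm RF}(u_h)=0$.

The polynomial $z|_{K_0}$ vanishes on both axes, so $\Delta z(0,0)=0$. Hence $f+\Delta z\not\equiv0$ on $K_0$, and $u\ne u_h$. For small $t\ne0$, the function $w_h=u_h+t\phi_1$ therefore satisfies $\|\nabla(u_h-w_h)\|\le\nu\|\nabla(u-w_h)\|$, and $\mathbf r(w_h)\ne0$. The right side of (3.4) is zero, since $f_{h,K}=f|_K$. ∎

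The step that fails in [7] is the lower bound for $\eta_{\rm RF}$ in its inequality (A.4). The element residual is discontinuous, and contributions from neighboring elements can cancel when $\mathbf R$ is assembled.

## 4. Conclusion

Under Assumption 3.1, reliability of the criterion (3.1) follows from the triangle inequality, a bound on nodal values, and one explicit test function. The argument covers all $0<\tau<1$ and all Neumann data in $L^2(\Gamma_N)$, and it has no $\varepsilon$-loss. Like the original estimate, (3.2) depends on $h$ and $N$, and we do not claim that this dependence is optimal.

## Appendix A. Supporting lemmas for the proof of Theorem 3.2

Assumption 3.1 is in force in both lemmas.

### A.1. Nodal values and the energy norm

The first lemma says that the smallest eigenvalue of the stiffness matrix is at least $C^{-1}h^2/N^2$. We estimate each nodal value along whichever of its two grid lines has the larger index $d_j$.

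**Lemma A.1.** *Every $v\in\mathcal V_{h,N}$ satisfies $\|\mathbf v\|\le C\dfrac Nh\|\nabla v\|$.*

*Proof.* Let $q\in\mathbb Q_N$. For each $j$, at most $2d_j$ indices $i$ satisfy $d_i\le d_j$. Applying $\max_{[-1,1]}|p|\le C\|p\|_{H^1(I)}$, then (2.5), and then (2.4) in the second variable, we obtain
$$
\begin{aligned}
\sum_{i,j:\ d_i\le d_j}q(\xi_i,\xi_j)^2
&\le C\sum_jd_j\|q(\cdot,\xi_j)\|_{H^1(I)}^2\\
&\le CN^2\int_I\sum_j\omega_j\big(q^2+(\partial_xq)^2\big)(x,\xi_j)\,dx
\le CN^2\|q\|_{H^1(\widehat K)}^2.
\end{aligned}
$$
Exchanging the variables gives the same bound for the pairs with $d_j\le d_i$. Take $q=\hat v_K$ and sum over $K$. By (2.2) and (2.3),
$$
\|\mathbf v\|^2\le CN^2\big(h^{-2}\|v\|^2+\|\nabla v\|^2\big).
$$
The Poincaré inequality and $h\le\operatorname{diam}\Omega$ finish the proof. ∎

### A.2. A bubble with prescribed moments

**Lemma A.2.** *For every $v\in\mathcal V_{h,N}$ there is a piecewise polynomial $b\in H_0^1(\Omega)$ that vanishes on all element edges and satisfies $(v-b,s)_K=0$ for all $K$ and all $s\in\mathbb Q_N(K)$. Moreover,*
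$$
\|v-b\|\le C\frac hN\|\mathbf v\|,\qquad\|\nabla b\|\le CN\|\mathbf v\|.
$$

*Proof.* The polynomial $\psi=\frac12(L_{N+1}+L_{N+2})$ is orthogonal to $\mathbb P_N$, and it satisfies $\psi(1)=1$, $\psi(-1)=0$, and $\|\psi\|_I^2\le1/N$. For a polynomial $p$, set
$$
(Tp)(x)=p(x)-p(1)\psi(x)-p(-1)\psi(-x).
$$
Then $Tp$ vanishes at $\pm1$, and $p-Tp$ is orthogonal to $\mathbb P_N$. The points $\pm1$ are nodes, and $\omega_i\le C/N$ by (2.5). Thus (2.4) gives
$$
\|Tp\|_I^2\le\frac CN\sum_{i=0}^Np(\xi_i)^2\qquad\forall p\in\mathbb P_N. \tag{A.1}
$$

Let $T_x$ and $T_y$ denote $T$ acting in the first and second variable. These operators commute, and each preserves moments against $\mathbb Q_N$. For $q=\hat v_K$, the polynomial $\hat b=T_xT_yq\in\mathbb Q_{N+2}$ therefore vanishes on $\partial\widehat K$, and $q$ is its $L^2$ projection onto $\mathbb Q_N$. Using (A.1) once in each variable,
$$
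\|q-\hat b\|_{\widehat K}^2\le\|\hat b\|_{\widehat K}^2
\le\frac CN\sum_i\|(T_yq)(\xi_i,\cdot)\|_I^2
\le\frac C{N^2}\sum_{i,j}q(\xi_i,\xi_j)^2.
$$
By (2.6),
$$
\|\nabla\hat b\|_{\widehat K}^2\le CN^4\|\hat b\|_{\widehat K}^2\le CN^2\sum_{i,j}q(\xi_i,\xi_j)^2.
$$
Define $b|_K=\hat b\circ G_K^{-1}$, and sum over $K$ using (2.2) and (2.3). ∎

## References

[1] M. Arioli, *A stopping criterion for the conjugate gradient algorithm in a finite element method framework*, Numer. Math., 97 (2004), pp. 1–24.

[2] M. Arioli, E. H. Georgoulis, and D. Loghin, *Stopping criteria for adaptive finite element solvers*, SIAM J. Sci. Comput., 35 (2013), pp. A1537–A1559.

[3] C. Canuto, M. Y. Hussaini, A. Quarteroni, and T. A. Zang, *Spectral Methods: Fundamentals in Single Domains*, Springer, Berlin, 2006.

[4] A. Ern and P. Zanotti, *A quasi-optimal variant of the Hybrid High-Order method for elliptic PDEs with $H^{-1}$ loads*, arXiv:1904.13125.

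[5] E. H. Georgoulis, *Inverse-type estimates on $hp$-finite element spaces and applications*, Math. Comp., 77 (2008), pp. 201–219.

[6] J. Gopalakrishnan and W. Qiu, *An analysis of the practical DPG method*, Math. Comp., 83 (2014), pp. 537–552.

[7] Y. Guo, E. de Sturler, and T. Warburton, *Stopping criteria for the conjugate gradient algorithm in high-order finite element methods*, arXiv:2305.10965. Numbering refers to the revised arXiv version.

[8] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[9] J. M. Melenk, *On condition numbers in $hp$-FEM with Gauss–Lobatto-based shape functions*, J. Comput. Appl. Math., 139 (2002), pp. 21–48.

[10] J. M. Melenk and B. I. Wohlmuth, *On residual-based a posteriori error estimation in $hp$-FEM*, Adv. Comput. Math., 15 (2001), pp. 311–331.

[11] G. Szegő, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc. Colloq. Publ. 23, AMS, Providence, RI, 1975.

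[12] R. Verfürth, *A posteriori error estimation and adaptive mesh-refinement techniques*, J. Comput. Appl. Math., 50 (1994), pp. 67–83.
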